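# A Fourth-Root Locality Bound for Distributed Deterministic Data Association

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bayesian data association requires the edge marginals of a weighted random matching. Suppose there are $n$ measurements and events, every edge weight is at most $\lambda$, and the total weight at every vertex is at most $\Gamma$, where $1\le\lambda\le\Gamma$. Let $\ell=\log(5/\epsilon)$. Known correlation decay bounds determine a marginal within a factor $e^{\pm\epsilon}$ from a neighborhood of about $\sqrt\Gamma\,\ell$ hops. We prove that $O\big((\lambda\Gamma)^{1/4}\ell+\Gamma^{1/4}\sqrt{\ell\log n}\big)$ hops suffice on every graph. For bounded weights, maximum degree $\Delta$ and inverse-polynomial $\epsilon$, this lowers the radius from $O(\sqrt\Delta\log n)$ to $O(\Delta^{1/4}\log n)$. The smaller of the old and new bounds is optimal up to a constant factor when $\lambda=O(1)$, $n^{-O(1)}\le\epsilon\le e^{-2}$, $\Gamma$ exceeds an absolute constant, and $n\ge(\Gamma\log^2(1/\epsilon))^3$. The resulting distributed algorithm is deterministic and runs in polynomial time for bounded $\Gamma$, with no restriction on the degree.**

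## I. Introduction

A tracking system has to decide which measurement came from which event before it can estimate anything about the events. Joint probabilistic data association (JPDA) [1] averages over all consistent decisions, so it needs the posterior probability of each measurement-event pair. Computing these association probabilities exactly is #P-hard [2]. Markov chain Monte Carlo approximates them with a randomized guarantee [3], and belief propagation is often accurate in practice [4]. In a sensor network there is a further cost, which is the distance over which measurements must be collected.

Oh [5] bounded this distance by adapting the correlation decay method of Bayati et al. [6]. Consider $n$ measurements and events, maximum degree $\Delta$, and likelihoods in $[L_{\min},L_{\max}]$. Let $\alpha$ be the constant of Section II and $\rho=1+\alpha\Delta L_{\max}$. Theorems 3 and 4 of [5] show that a recursion of depth

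$$t=O\Big(\frac{L_{\max}}{L_{\min}}\sqrt\rho\,\log\frac{n\log\rho}{\epsilon}\Big)$$

gives every association probability within a factor $e^{\pm\epsilon}$. The running time is $\Delta^{t}\,\mathrm{poly}(n)$, so this is a deterministic fully polynomial time approximation scheme (FPTAS) for bounded degree.

Much has been proved since. Sinclair et al. [7] extended the FPTAS for matchings to graphs of bounded connective constant. Kudria, Luo and Majid [8] allow arbitrary weights with total at most $\Gamma$ at each vertex. They obtain depth $O(\sqrt\Gamma\log(\Gamma/\epsilon))$ and running time $\mathrm{poly}(n)\exp(O(\sqrt\Gamma\log^2(\Gamma/\epsilon)))$. Yin and Zhang [9] count matchings in quasi-polynomial time on all graphs at any fixed uniform weight. To our knowledge, however, the general bound on the radius has kept the square root of [6], which also governs the distributed sampler of Feng and Yin [10]. The square root is attained on regular trees, whose size is exponential in the radius.

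In this paper, we show that the square root can be replaced by a fourth root, at the price of a logarithmic dependence on the size of the graph. With $\lambda$, $\Gamma$ and $\ell$ as in the abstract, a neighborhood of radius

$$t=O\Big(\min\Big\{\sqrt\Gamma\,\ell,\ \ (\lambda\Gamma)^{1/4}\ell+\Gamma^{1/4}\sqrt{\ell\log n}\Big\}\Big)\tag{1}$$

is enough on every graph. When $\alpha L_{\max}\ge1$, this replaces the factor $(L_{\max}/L_{\min})\sqrt{\alpha\Delta L_{\max}}$ in the radius of [5] by $\sqrt{\alpha L_{\max}}\,\Delta^{1/4}$. We prove a matching lower bound for bounded $\lambda$, in the parameter range given in the abstract. We also show that the neighborhood can be processed in time $\mathrm{poly}(n)(2/\epsilon)^{O(\sqrt\Gamma)}$ for any degree.

The proof of (1) does not use contraction on a tree. It uses the Helffer–Sjöstrand representation of covariances with exponential weights [11], [12], which has recently been developed for point processes [13]. The underlying Bochner identity is due to Boudou et al. [14]. Spectral gaps for matchings and hard-core models have been derived by related arguments [15], [16], and degree-free spectral and mixing bounds for matchings appear in [17], [18]. Our new step is an exponential weight that depends on the current matching. It limits the effective weighted degree to $O(\sqrt\Gamma)$, and the decay length is the square root of that. We pass from small to arbitrary weights by analytic continuation in the Heilmann–Lieb half-plane [19], following an idea of Penrose and Lebowitz [20].

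The running time bound is a secondary contribution. It uses representative weight functions, introduced by Lokshtanov, Saurabh and Zehavi [21], and it is close in spirit to the compression of sums of products in [9].

Sections II and III describe the model and the matching recursion. Section IV states the locality bound and the algorithm, Section V gives the distributed version, and Section VI gives the lower bound. The longer proofs are in the Appendix.

## II. Data Association

We use the JPDA model as formulated in [5]. There are $N$ measurements and $K$ events, and $n=N+K\ge2$. An event is detected with probability $p_{\rm d}\in(0,1)$, and false alarms occur at rate $\lambda_{\rm f}>0$. The *data association graph* $G=(V,E)$ joins measurement $u$ to event $v$ if $u$ passes the gate of $v$. Such a pair has likelihood $L_{uv}>0$.

A feasible association is a matching $M$ of $G$. With $\alpha=p_{\rm d}/(\lambda_{\rm f}(1-p_{\rm d}))$ and $w_{uv}=\alpha L_{uv}$, its posterior probability is

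$$P_G(M)=\frac1{Z(G)}\prod_{e\in M}w_e .\tag{2}$$

The *association probability* of an edge $e$ is $\beta_e=P_G(e\in M)$. We seek estimates satisfying

$$e^{-\epsilon}\le\hat\beta_e/\beta_e\le e^{\epsilon},\qquad 0<\epsilon\le1.\tag{3}$$

The *weighted degree* of $v$ is $\sum_{e\ni v}w_e$. Throughout, $1\le\lambda\le\Gamma$ are upper bounds on the edge weights and the weighted degrees, respectively. No lower bound on the weights is needed. Our upper bounds hold for all finite simple graphs, whether bipartite or not. We set $w_{uv}=0$ for nonadjacent pairs, and logarithms are natural unless a base is shown.

*Definition 1:* An algorithm is *$t$-local* if its estimate of $\beta_e$ is determined by $n,\lambda,\Gamma,\epsilon$ and the labeled weighted subgraph induced by the vertices within distance $t$ of an endpoint of $e$.

## III. Correlation Decay

Let $p_G(v)$ be the probability that $v$ is unmatched. We write $G-v$ for $G$ with $v$ deleted, and $G[U]$ for the subgraph induced by $U$. The following facts are known [6], [8].

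*Lemma 1:* For every vertex $v$ and edge $uv$,

$$p_G(v)=\Big(1+\sum_uw_{uv}\,p_{G-v}(u)\Big)^{-1},\qquad \beta_{uv}=w_{uv}\,p_G(u)\,p_{G-u}(v),\tag{4}$$

$$\sum_{u\ne v}|p_G(u)-p_{G-v}(u)|\le1.\tag{5}$$

*Proof:* We have $p_G(v)=Z(G-v)/Z(G)$ and $\beta_{uv}=w_{uv}Z(G-u-v)/Z(G)$. Splitting $Z(G)$ according to the partner of $v$ gives (4).

For (5), let $S(G,v)$ be its left side plus $p_G(v)$, and put $p_H(u)=0$ when $u$ is not a vertex of $H$. For $u\neq v$, conditioning on the partner of $v$ gives

$$p_G(u)-p_{G-v}(u)=\sum_a\beta_{va}\big(p_{G-v-a}(u)-p_{G-v}(u)\big).$$

Hence $S(G,v)\le p_G(v)+\sum_a\beta_{va}S(G-v,a)$. This is at most $1$ by induction on the number of vertices. ∎

Earlier radius bounds unroll (4) and show that each level contracts errors by a factor $1-\Omega(\Gamma^{-1/2})$. Informally, a disturbance follows an alternating path for about $\sqrt\Gamma$ steps. On a tree, every step moves away from the start. In a much smaller graph, one expects the path to diffuse and to cover a distance of only about $\Gamma^{1/4}$. This picture motivates the next section but is not used in the proofs.

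## IV. A Local Deterministic Approximation Algorithm for Data Association

We begin with small weights. Let $x_v$ be the indicator that $v$ is unmatched, and let $\mathbf 1_f$ be the indicator that $f\in M$.

*Theorem 1:* Suppose that all weights are at most $1/2$ and all weighted degrees are at most $\theta^2$, where $\theta\ge1$. Let $o$ be a vertex, and let $F$ be a set of edges whose endpoints are all at distance at least $r$ from $o$. Then

$$\sum_{f\in F}|\mathrm{Cov}(x_o,\mathbf 1_f)|\le5\Big(\sum_{f\in F}\beta_f\Big)^{1/2}\exp\Big(-\frac r{12\sqrt\theta}\Big).$$

The proof is in Appendix VIII-A. The next lemma transfers estimates between weight scales. We use it for both the upper and the lower bound.

*Lemma 2:* Let $G$ and $G'$ be weighted graphs containing a vertex $v$. For $z>0$, let $\delta(z)$ be the value of $\log p_G(v)-\log p_{G'}(v)$ after all weights in both graphs are divided by $z^2$. For every $m\ge1$,

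$$\tanh\frac{|\delta(1)|}4\le\Big(\sup_{z\ge m}\tanh\frac{|\delta(z)|}4\Big)^{2/(\pi m)}.$$

*Proof:* For a weighted graph $H$, define recursively

$$\psi_H(v;z)=\Big(z+\sum_uw_{uv}\,\psi_{H-v}(u;z)\Big)^{-1}.$$

By induction, $\psi_H(v;z)$ is holomorphic and has positive real part on $\operatorname{Re}z>0$. For real $z$, (4) shows that $z\psi_H(v;z)$ is the unmatched probability under the rescaled weights. Taking principal logarithms, $\delta$ therefore extends holomorphically to this half-plane with $|\operatorname{Im}\delta|<\pi$. Thus $\varphi=\tanh(\delta/4)$ satisfies $|\varphi|<1$ there.

For $0<a\le\operatorname{Re}\zeta\le\pi/2$, the point $m\sin\zeta$ lies in the half-plane. It is real and at least $m$ when $\operatorname{Re}\zeta=\pi/2$. Apply Hadamard's three-lines theorem to $\varphi(m\sin\zeta)$ at $\zeta=\arcsin(1/m)$, and let $a\to0$. This gives the claim with exponent $\frac2\pi\arcsin\frac1m$, which is at least $\frac2{\pi m}$. ∎

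For a number $b\ge1$, define

$$\ell=\log\frac5\epsilon,\qquad m=\min\Big\{\sqrt{2\Gamma},\ \max\Big\{\sqrt{2\lambda},\ \frac{\log(3b^2)}\ell\Big\}\Big\},\qquad r(\epsilon,b)=\big\lceil40\,\Gamma^{1/4}\sqrt m\,\ell\big\rceil.\tag{6}$$

*Theorem 2:* Let $0<\epsilon\le1$. Suppose that $U\subseteq V$ contains all vertices within distance $r(\epsilon,b)$ of $v$, and that at most $b$ vertices lie in $U$ or are adjacent to $U$. Then

$$|\log p_G(v)-\log p_{G[U]}(v)|\le\epsilon.$$

The proof is in Appendix VIII-B. One can always take $b=n$.

Theorem 2 says that vertices outside $U$ can be discarded. It does not say that the recursion (4) can be stopped at depth $r$, because long paths inside $U$ still matter. We now show how to account for those paths without enumerating them.

A *list* is a finite collection of pairs $(B,c)$ with $B\subseteq V$ and $c\ge0$. It represents the function $A\mapsto\sum c\,\mathbf 1[A\cap B=\emptyset]$ on vertex sets, and its *mass* is $\sum c$. Algorithm 1 stores Taylor coefficients of (4) as lists, where $A$ is the set of deleted vertices. The degree $J$, the coefficients $q_k$ and the routine Compress are specified in Appendix VIII-C.

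**Algorithm 1** Compressed Recursion

*Input:* $G$, $v_0$, $\epsilon$. *Output:* $\hat p_G(v_0)$.

1. For every vertex $v$, let $\mathcal F_{v,0}$ consist of the single pair $(\{v\},1)$.
2. For $k=1,\dots,J$ and every vertex $v$, do the following.
   - For all neighbors $u$ of $v$, all $i,j\ge0$ with $i+j=k-1$, all $(B,c)\in\mathcal F_{v,i}$ and all $(B',c')\in\mathcal F_{u,j}$ with $v\notin B'$, form the pair $\big(B\cup B',\ cc'w_{uv}/(4\Gamma)\big)$.
   - Let $\mathcal F_{v,k}$ be the result of applying Compress to these pairs.
3. Return $\sum_{k=0}^Jq_k\,\mathrm{mass}(\mathcal F_{v_0,k})$.

*Theorem 3:* For rational input and $0<\epsilon\le1$, Algorithm 1 returns $\hat p_G(v_0)$ with $|\log\hat p_G(v_0)-\log p_G(v_0)|\le\epsilon$. It uses $\mathrm{poly}(\text{input size})\cdot(2/\epsilon)^{O(\sqrt\Gamma)}$ bit operations, where the implied constants are absolute.

The proof is in Appendix VIII-C. Combining the two theorems gives our algorithm for association probabilities.

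**Algorithm 2** Local Approximation Data Association

*Input:* an edge $uv$, where $u$ is the measurement, and $\epsilon$. *Output:* $\hat\beta_{uv}$.

1. Set $t=r(\epsilon/4,n)+1$, and let $H$ be the subgraph induced by the vertices within distance $t$ of $u$.
2. Compute $\hat p_H(u)$ and $\hat p_{H-u}(v)$ by Algorithm 1, with accuracy $\epsilon/4$.
3. Return $w_{uv}\,\hat p_H(u)\,\hat p_{H-u}(v)$.

*Theorem 4:* On every graph with weights at most $\lambda$ and weighted degrees at most $\Gamma$, Algorithm 2 satisfies (3) and is $t$-local with $t$ as in (1). On rational input it runs in time $\mathrm{poly}(\text{input size})\cdot(2/\epsilon)^{O(\sqrt\Gamma)}$. In particular, it is an FPTAS when $\Gamma$ is bounded.

*Proof:* The graph $H$ contains the ball of radius $t-1$ around $u$ in $G$. The graph $H-u$ contains the ball of radius $t-1$ around $v$ in $G-u$. By Theorems 2 and 3, each of the two probabilities in the formula for $\beta_{uv}$ in (4) is estimated with logarithmic error at most $\epsilon/2$. This proves (3). The bound (1) follows from (6), since $m\le\sqrt{2\Gamma}$ and $m\le\sqrt{2\lambda}+\log(3n^2)/\ell$. The running time follows from Theorem 3. ∎

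For bounded weights and maximum degree $\Delta$, we may take $\Gamma=O(\Delta)$. The radius is then $O(\Delta^{1/4}\log n)$ at inverse-polynomial accuracy, and $O(\min\{\sqrt\Delta,\ \Delta^{1/4}\sqrt{\log n}\})$ at constant accuracy.

## V. A Distributed Algorithm for Sensor Networks

Suppose that each measurement is stored at one sensor, together with its incident edges and their weights. As in [5], we use a *sensing graph* in which two sensors are adjacent whenever they hold measurements that pass the gate of a common event. All sensors know $\lambda$, $\Gamma$ and $n$. Communication is synchronous, and message size is not restricted.

**Algorithm 3** Distributed Data Association

1. For $\lfloor t/2\rfloor$ rounds, send all known measurements and their weighted edges to all neighbors in the sensing graph.
2. Run Algorithm 2 on every edge incident to a measurement held by this sensor.

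A measurement at distance $2i$ from $u$ in $G$ is held within $i$ hops of the sensor that holds $u$. Every edge of $H$ has a measurement as an endpoint. Hence Step 1 delivers all of $H$, and Theorem 4 applies to every output. No global partition function is computed, and no further communication is needed.

The radius need not grow with the network. Whatever $b$ is, (6) gives $t\le t_0$ for a value $t_0=O(\sqrt\Gamma\,\ell)$. If every ball of radius $t_0+1$ in $G$ has at most $b$ vertices, Theorem 2 allows $n$ to be replaced by $b$ in Algorithm 2 and in (1).

## VI. A Lower Bound

We now show that both regimes of (1) occur.

*Theorem 5:* There are absolute constants $c,\Gamma_0>0$ with the following property. Let $\Gamma\ge\Gamma_0$, $0<\epsilon\le e^{-2}$ and $n\ge(\Gamma\log^2(1/\epsilon))^3$. Suppose that a $t$-local algorithm satisfies (3) on all bipartite $n$-vertex graphs with weights at most $1$ and weighted degrees at most $\Gamma$. Then

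$$t\ge c\min\Big\{\sqrt\Gamma\,\ell,\ \ \Gamma^{1/4}\sqrt{\ell\log n}\Big\}.$$

This holds even if the graphs are required to have maximum degree $O(\Gamma\ell^2)$.

The proof is in Appendix VIII-D. If $\lambda=O(1)$ and $\epsilon\ge n^{-O(1)}$, the term $(\lambda\Gamma)^{1/4}\ell$ in (1) is absorbed by the term that follows it. Theorems 4 and 5 then agree up to a constant factor. For fixed $\epsilon\le e^{-2}$, the hard instances have degree $O(\Gamma)$, so the bound is also optimal as a function of the maximum degree in this range of $n$.

## VII. Conclusions

We have shown that, with bounded weights and inverse-polynomial accuracy, the radius needed for Bayesian data association grows as the fourth root of the weighted degree rather than as its square root. The radius is optimal under the conditions of Section VI, and a deterministic distributed algorithm attains it. We do not know whether the dependence on $\lambda$ in (1) is optimal. The exponent of the running time still grows as $\sqrt\Gamma$, so we do not obtain an FPTAS for unbounded $\Gamma$.

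## VIII. Appendix

### A. Proof of Theorem 1

*Setup.* Write $\mathbb E$ for expectation under (2). For a matching $M$, put $y_v=\sum_uw_{uv}x_u\le\theta^2$. For $e=uv$, put $a_e=x_ux_v$. When $a_e(M)=1$, let $\nabla_ef(M)=f(M+e)-f(M)$.

Consider the chain with rates $q(M,M+e)=w_e$ when $a_e(M)=1$, and $q(M,M-e)=1$ when $e\in M$. It is irreducible and reversible. Define

$$\mathcal Lf(M)=\sum_{M'}q(M,M')\big(f(M)-f(M')\big).$$

Conditioned on $a_e=1$, the matching follows (2) on $G_e=G-u-v$. We write $\mathbb E_e$, $\mathcal L_e$ and $\mathcal E_e$ for the objects belonging to $G_e$. The bijection $M\mapsto M+e$ gives

$$\mathbb E[\mathbf 1_e\,g(M-e)]=w_e\,\mathbb E[a_eg]=\beta_e\,\mathbb E_e[g].\tag{7}$$

Writing $\mathrm df=f(M')-f(M)$, the Dirichlet form is

$$\mathcal E(f,g)=\mathbb E[g\,\mathcal Lf]=\tfrac12\mathbb E\sum_{M'}q(M,M')\,\mathrm df\,\mathrm dg=\sum_e\beta_e\mathbb E_e[\nabla_ef\,\nabla_eg].\tag{8}$$

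We need one inequality, valid on any weighted graph. If $0\le c_u\le1/2$ for all $u$, then

$$\sum_uc_u\,\mathbb E[x_uy_ug^2]\le2\Big(\sum_uc_u\Big)\mathbb E[g^2]+2\,\mathcal E(g,g).\tag{9}$$

Indeed, by (7),

$$\mathbb E[x_uy_ug^2]=\sum_{e\ni u}\mathbb E[\mathbf 1_e\,g(M-e)^2]\le2\mathbb E[g^2]+2\sum_{e\ni u}\beta_e\mathbb E_e[(\nabla_eg)^2].$$

After multiplying by $c_u$ and summing, each edge $uv$ is counted with coefficient $c_u+c_v\le1$. This gives (9).

*The differentiated equation.* Let $h$ solve $\mathcal Lh=x_o-\mathbb Ex_o$, and put $g_e=\nabla_eh$. Since $\nabla_e\mathbf 1_f=\mathbf 1[e=f]$, (8) gives

$$\mathrm{Cov}(x_o,\mathbf 1_f)=\beta_f\,\mathbb E_f[g_f].\tag{10}$$

Let $D_v=\sum_{e\ni v}w_ea_eg_e$. Fix $e=uv$ and a matching $M$ with $a_e=1$, and compare the moves from $M+e$ with those from $M$. The moves inside $G_e$ are available from both. The only other move from $M+e$ removes $e$. The only other moves from $M$ add an edge that meets $u$ or $v$, and $e$ is the only edge that meets both. Therefore

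$$-\mathbf 1[o\in e]=\nabla_e\mathcal Lh=\mathcal L_eg_e+(1-w_e)g_e+D_u+D_v.\tag{11}$$

*The weights.* Set

$$\kappa=\frac1{5\sqrt\theta},\qquad\rho_v=(1+\kappa)^{\min\{\mathrm{dist}(o,v),\,r\}},\qquad\rho_e=\min\{\rho_u,\rho_v\}\quad(e=uv).$$

Then $|\rho_u-\rho_v|\le\kappa\rho_e$. Let $\chi$ equal $0$ on $[0,2\theta]$, equal $1$ on $[3\theta,\infty)$, and be linear in between. With $\chi_v=\chi(y_v(M))$, define

$$\eta_e(M)=\tfrac12(\rho_u+\rho_v)+\tfrac12(\chi_u-\chi_v)(\rho_u-\rho_v).$$

Here $y_u$ and $y_v$ are always computed in $G$. The expression is symmetric in $u$ and $v$ and lies between $\rho_u$ and $\rho_v$. Moreover,

$$\eta_e=\rho_v\quad\text{if }y_v\ge3\theta\text{ and }y_u\le2\theta.\tag{12}$$

Put

$$Q=\sum_e\beta_e\rho_e\,\mathbb E_e[g_e^2],\qquad W=\sum_e\beta_e\rho_e\,\mathcal E_e(g_e,g_e).$$

Multiply (11) by $\beta_e\eta_eg_e$, apply $\mathbb E_e$, and sum over $e$. Using (7), we obtain

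$$-\sum_{e\ni o}\beta_e\mathbb E_e[\eta_eg_e]=I_1+I_2+I_3,\tag{13}$$

where

$$I_1=\sum_e\beta_e\,\mathcal E_e(g_e,\eta_eg_e),\qquad I_2=\sum_e\beta_e(1-w_e)\,\mathbb E_e[\eta_eg_e^2],$$

$$I_3=\sum_v\mathbb E\Big[D_v\sum_{e\ni v}w_ea_e\eta_eg_e\Big].$$

Since $w_e\le1/2$ and $\eta_e\ge\rho_e$, we have $I_2\ge Q/2$.

*Bound on $I_1$.* Adding or removing an edge $ab$ changes $y_u$ by $w_{ua}+w_{ub}\le1$. For such a move,

$$(\mathrm d\chi_u)^2\le(w_{ua}+w_{ub})/\theta^2.$$

Removals have rate $1$ and involve disjoint edges, so they contribute at most $1$ to $\sum_{M'}q\,(\mathrm d\chi_u)^2$. An addition changes $\chi_u$ only if $y_u<3\theta+1\le4\theta$. In that case, additions contribute at most

$$\theta^{-2}\sum_{ab\in E}w_{ab}x_ax_b(w_{ua}+w_{ub})=\theta^{-2}\sum_aw_{ua}x_ay_a\le y_u\le4\theta.$$

Thus $\sum_{M'}q\,(\mathrm d\chi_u)^2\le5\theta$ at every matching. The same holds for $v$, and the moves in $G_e$ are among the moves in $G$. For those moves it follows that

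$$\sum_{M'}q\,(\mathrm d\eta_e)^2\le5\kappa^2\theta\rho_e^2.$$

Let a bar denote the average of the values at $M$ and $M'$. With $g=g_e$ and $\eta=\eta_e$,

$$\mathrm dg\;\mathrm d(\eta g)=\bar\eta\,(\mathrm dg)^2+\bar g\,\mathrm d\eta\,\mathrm dg\ \ge\ \frac{\rho_e}2(\mathrm dg)^2-\frac{\bar g^2(\mathrm d\eta)^2}{2\rho_e}.$$

Insert this into (8), and use $\bar g^2\le(g(M)^2+g(M')^2)/2$ together with reversibility. Summing over $e$ gives

$$I_1\ge\tfrac12W-\tfrac54\kappa^2\theta\,Q.\tag{14}$$

*Bound on $I_3$.* Let $R_v=\sum_{e\ni v}w_ea_e(\eta_e-\rho_v)g_e$. The integrand for $v$ in $I_3$ is

$$\rho_vD_v^2+D_vR_v\ge-R_v^2/(4\rho_v).$$

By (12), an edge $uv$ contributes to $R_v$ only if $y_v<3\theta$ or $y_u>2\theta$. The Cauchy–Schwarz inequality and $\rho_e\le\rho_v$ therefore give

$$\frac{R_v^2}{\rho_v}\le\kappa^2\,Y_v\sum_{e\ni v}w_ea_e\rho_eg_e^2,\qquad Y_v=3\theta+\sum_aw_{va}x_a\mathbf 1[y_a>2\theta].$$

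Fix $e=uv$, and work on the event $a_e=1$. For $a\notin e$, let $y_a^e$ be the analogue of $y_a$ in $G_e$. Since $y_a\le y_a^e+1$, the condition $y_a>2\theta$ implies $y_a^e>\theta$. The term $a=u$ contributes at most $1/2$ to $Y_v$. Hence

$$Y_v\le3\theta+\tfrac12+\theta^{-1}\sum_{a\notin e}w_{va}x_ay_a^e.$$

Applying (9) in $G_e$ with $c_a=w_{va}$ yields

$$\mathbb E_e[Y_vg_e^2]\le6\theta\,\mathbb E_e[g_e^2]+2\,\mathcal E_e(g_e,g_e).$$

Each edge has two endpoints, so

$$I_3\ge-3\kappa^2\theta\,Q-\kappa^2W.\tag{15}$$

*Conclusion.* Since $\kappa^2\theta=1/25$, the three bounds give

$$I_1+I_2+I_3\ge\big(\tfrac12-\kappa^2\big)W+\big(\tfrac12-\tfrac{17}{100}\big)Q\ge Q/4.$$

For $e\ni o$ we have $\rho_e=1$ and $\eta_e\le6/5$. Also $\sum_{e\ni o}\beta_e\le1$. By Cauchy–Schwarz, the left side of (13) is at most $\frac65\sqrt Q$. Hence $\sqrt Q\le5$.

For $f\in F$ we have $\rho_f=(1+\kappa)^r\ge\exp(r/(6\sqrt\theta))$. By (10) and Cauchy–Schwarz,

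$$\sum_{f\in F}|\mathrm{Cov}(x_o,\mathbf 1_f)|\le\Big(\sum_{f\in F}\beta_f\Big)^{1/2}\sqrt Q\,(1+\kappa)^{-r/2},$$

which proves the theorem. ∎

### B. Proof of Theorem 2

Let $r=r(\epsilon,b)$, let $m$ be as in (6), and define $\delta(z)$ as in Lemma 2 with $G'=G[U]$. It suffices to prove

$$|\delta(z)|/4\le e^{-\pi m\ell/2}\qquad\text{for all real }z\ge m.\tag{16}$$

Indeed, Lemma 2 then gives $\tanh(|\delta(1)|/4)\le e^{-\ell}=\epsilon/5\le\tanh(\epsilon/4)$. Fix $z\ge m$, and divide all weights by $z^2$.

*Case 1: $m=\sqrt{2\Gamma}$.* All weighted degrees are now at most $1/2$, so all unmatched probabilities lie in $[2/3,1]$. Let $\xi_j$ be the supremum of $|p_H(v)-p_{H[U']}(v)|$ over all such graphs $H$ and all sets $U'$ containing the ball of radius $j$ around $v$. Then $\xi_0\le1/3$, and (4) gives $\xi_j\le\xi_{j-1}/2$. Thus $|\delta(z)|\le2^{-r}$. Since $r\ge33\,m\ell$, (16) follows.

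*Case 2: $m<\sqrt{2\Gamma}$.* Now $m\ge\sqrt{2\lambda}$ and $m\ell\ge\log(3b^2)$. The rescaled graph satisfies the hypotheses of Theorem 1 with $\theta=\sqrt{2\Gamma}/m$.

Let $F$ be the set of edges leaving $U$. There are at most $b^2$ of them, and all their endpoints are at distance at least $r$ from $v$. Multiply their weights by $s\in[0,1]$, and let $p(s)$ be the resulting probability that $v$ is unmatched. Then $p(1)=p_G(v)$ and $p(0)=p_{G[U]}(v)$.

For $s>0$, (7) gives $\sum_{f\in F}\beta_f\le sb^2$. By Theorem 1,

$$|p'(s)|=\frac1s\Big|\sum_{f\in F}\mathrm{Cov}(x_v,\mathbf 1_f)\Big|\le\frac{5b}{\sqrt s}\,e^{-r/(12\sqrt\theta)}.$$

The vertex $v$ has fewer than $b$ neighbors, so $p(s)\ge1/b$ by (4). Integrating gives $|\delta(z)|\le10\,b^2e^{-r/(12\sqrt\theta)}$. Finally,

$$\frac r{12\sqrt\theta}\ge\frac{40\,m\ell}{12\cdot2^{1/4}}\ge2.8\,m\ell.$$

Hence $|\delta(z)|/4\le3b^2e^{-2.8m\ell}\le e^{-1.8m\ell}$, which implies (16). ∎

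### C. Proof of Theorem 3

We may round $\Gamma$ up to an integer. Put $\tilde w=w/(4\Gamma)$, and set

$$J=\big\lceil\sqrt\Gamma\log_2(8/\epsilon)\big\rceil,\qquad\gamma=\frac{\epsilon}{60(1+\Gamma)12^J}.$$

*Taylor coefficients.* Let $P_v(z;A)$ be the probability that $v$ is unmatched in $G-A$ with weights $z\tilde w$, and let it be $0$ if $v\in A$. Expand it at $z=0$ as $\sum_k(-z)^kf_{v,k}(A)$. By (4), $f_{v,0}(A)=\mathbf 1[v\notin A]$ and

$$f_{v,k}(A)=\sum_u\tilde w_{uv}\sum_{i+j=k-1}f_{v,i}(A)\,f_{u,j}(A\cup\{v\}).\tag{17}$$

Since $\sum_u\tilde w_{uv}\le1/4$, induction gives $0\le f_{v,k}\le4^{-k}\mathrm{Cat}_k\le1$, where $\mathrm{Cat}_k$ is the $k$-th Catalan number.

*Polynomial approximation.* Consider Godsil's tree of self-avoiding paths from $v_0$ [22]. Let $S$ be the symmetric matrix with entry $\sqrt{\tilde w_e}$ between a path and its extension by $e$. By Schur complements, the root entry of $(I-yS)^{-1}$ satisfies the same recursion as $P_{v_0}(-y^2;\emptyset)$, so the two are equal. This entry is even in $y$. Therefore

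$$P_{v_0}(z;\emptyset)=\int\frac{d\nu(x)}{1+zx},$$

where $\nu$ is the spectral measure of $S^2$ at the root. The moments of this finitely supported probability measure are $f_{v_0,k}(\emptyset)\le1$. Hence it is supported in $[0,1]$.

Let $C_j$ be the $j$-th Chebyshev polynomial, and define

$$q(x)=\sum_{k=0}^Jq_kx^k=\frac1{1+4\Gamma x}\Big(1-\frac{C_{J+1}(1-2x)}{C_{J+1}(1+1/(2\Gamma))}\Big).$$

This is a polynomial, because the expression in parentheses vanishes at $x=-1/(4\Gamma)$. On $[0,1]$,

$$|(1+4\Gamma x)q(x)-1|\le2(1+\Gamma^{-1/2})^{-J}\le2\cdot2^{-J/\sqrt\Gamma}\le\epsilon/4.$$

Thus $\sum_kq_kf_{v_0,k}(\emptyset)$ approximates $p_G(v_0)=P_{v_0}(4\Gamma;\emptyset)$ with relative error at most $\epsilon/4$.

Since $|q|\le2$ on $[0,1]$, its coefficients in the basis $C_j(1-2x)$ are at most $4$ in absolute value. The absolute values of the coefficients of $C_j(1-2x)$ sum to $C_j(3)\le6^j$. Hence $\sum_k|q_k|\le5\cdot6^J$.

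*Compression.* We use almost independent sample spaces [23]. For any $k$ and $\gamma'>0$, one can construct in time $\mathrm{poly}(n,k,1/\gamma')$ a multiset $\mathcal Q$ of subsets of $V$ with the following property. Every membership pattern on $j\le k$ vertices occurs in $\mathcal Q$ with frequency within $\gamma'$ of $2^{-j}$.

Take $k=2J+1$ and $\gamma'=\gamma2^{-2J-1}$. For $X\in\mathcal Q$, put $\tau_X(B)=2^{|B|}\mathbf 1[B\cap X=\emptyset]$. If $|A|\le J$ and $|B|\le J+1$, then

$$\Big|\frac1{|\mathcal Q|}\sum_{X\in\mathcal Q}2^{|A|}\mathbf 1[A\subseteq X]\,\tau_X(B)-\mathbf 1[A\cap B=\emptyset]\Big|\le\gamma.\tag{18}$$

For disjoint $A$ and $B$ this is the stated property. Otherwise both terms vanish.

Compress has two steps. First, it finds new nonnegative coefficients, at most $|\mathcal Q|+1$ of them nonzero, that preserve the mass and all the sums $\sum c\,\tau_X(B)$. These form a basic feasible solution of a linear system and can be found in polynomial time. Second, it rounds each coefficient down to a multiple of $\gamma/(|\mathcal Q|+1)$.

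The mass does not increase. Suppose it is at most $1$ and all sets have size at most $J+1$. By (18), the represented function then changes by at most $3\gamma$ at every $A$ with $|A|\le J$.

*Error and cost.* Let $\hat f_{v,k}$ be the function represented by $\mathcal F_{v,k}$. Before compression, the new list represents exactly the right side of (17), with $\hat f$ in place of $f$. By induction, its sets have size at most $k+1$, and its mass is at most $4^{-k}\mathrm{Cat}_k\le1$.

Let $\xi_k$ be the maximum of $|\hat f_{v,k}(A)-f_{v,k}(A)|$ over all $v$ and all $A$ with $|A|\le J-k$. In (17), we have $|A|\le J-i$ and $|A\cup\{v\}|\le J-j$. Therefore

$$\xi_0=0,\qquad\xi_k\le3\gamma+\tfrac12\sum_{i<k}\xi_i,$$

which gives $\xi_k\le3\gamma2^k$. The mass of $\mathcal F_{v_0,k}$ is $\hat f_{v_0,k}(\emptyset)$. The resulting error in the output is at most

$$15\cdot12^J\gamma=\frac\epsilon{4(1+\Gamma)}\le\frac\epsilon4\,p_G(v_0).$$

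The total relative error is at most $\epsilon/2$, so the logarithmic error is at most $\epsilon$.

There are $n(J+1)$ lists, each of length $\mathrm{poly}(n)2^{O(J)}$, and rounding controls the bit lengths. Since $2^{O(J)}=(2/\epsilon)^{O(\sqrt\Gamma)}$, the time bound follows. ∎

### D. Proof of Theorem 5

We first build two graphs that agree near a vertex but give it very different unmatched probabilities. We then rescale them with Lemma 2.

*Construction.* Let $s,k,D$ be positive integers with $\sqrt D\ge750s^2k$, and put $R=sk$. Take an infinite rooted tree whose root has one child. A node at depth $j\ge1$ has two children if $s$ divides $j$, and one child otherwise.

Replace each node $i$ by $D\deg(i)$ vertices. For adjacent nodes $i$ and $i'$, join the two groups completely with edges of weight $1/(\deg(i)\deg(i'))\le1/2$. The resulting graph is bipartite, its degrees are at most $9D$, and every weighted degree equals $D$. Let $G_h$ be its part of depth at most $h$, and let $v$ be a vertex of depth $0$.

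We claim that, for $h\in\{R,R+1\}$,

$$(-1)^h\log\big(\sqrt D\,p_{G_h}(v)\big)\ge1.\tag{19}$$

By symmetry, the unmatched probability in $G_h$ depends only on the depth $j$. Call it $p_j$, and put $p_{h+1}=0$. Let $\mathrm{avg}$ denote the average over the depths $j'$ of the tree neighbors of a node at depth $j$. By (4) and (5),

$$1/p_j=\mu_j+D\operatorname{avg}p_{j'},\qquad\tfrac12\le\mu_j\le\tfrac32.$$

Put $\sigma_j=(-1)^{h-j}$ and $z_j=\sigma_j\log(\sqrt D\,p_j)$, with $z_{h+1}=+\infty$. Then, for $0\le j\le h$,

$$1=\frac{\mu_je^{\sigma_jz_j}}{\sqrt D}+\operatorname{avg}e^{\sigma_j(z_j-z_{j'})}.\tag{20}$$

*A comparison function.* Define $T_j$ by $T_0=0$ and $\operatorname{avg}T_{j'}-T_j=1$. The increments $d_j=T_{j+1}-T_j$ satisfy $d_0=1$. For $j\ge1$, they satisfy $d_j=(d_{j-1}+3)/2$ if $s$ divides $j$, and $d_j=d_{j-1}+2$ otherwise. By induction, $d_j\le2s+1$ at multiples of $s$, and $0<d_j\le4s-1$ for all $j$.

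Put $\Lambda=32s^2k$ and $u_j=1+T_j/\Lambda$. For $j\le R+2$ we have $1\le u_j\le2$. For neighboring depths, $(u_j-u_{j'})^2\le1/(2\Lambda)$. Jensen's inequality and the bound $e^a\le1+a+a^2$ for $|a|\le1$ give

$$\operatorname{avg}e^{u_{j'}-u_j}\ge e^{1/\Lambda},\qquad\operatorname{avg}e^{u_j-u_{j'}}\le1-\frac1{2\Lambda}.$$

Suppose that $\max_{j\le h}(u_j-z_j)$ is positive, and let $j$ attain it. Then $z_j<2$, and $z_{j'}-z_j\ge u_{j'}-u_j$ for every neighboring depth $j'$.

- If $\sigma_j=-1$, the right side of (20) is at least $e^{1/\Lambda}>1$.
- If $\sigma_j=1$, it is at most $\frac{3e^2}{2\sqrt D}+1-\frac1{2\Lambda}<1$, because $\sqrt D\ge750s^2k$.

Both cases contradict (20). Hence $z_0\ge u_0=1$, which is (19).

*Rescaling.* Apply Lemma 2 to $G_R$ and $G_{R+1}$ with $m=\frac12\log(1/\epsilon)\ge1$. By (19), $|\delta(1)|\ge2$. Since $\tanh(1/2)>1/e$,

$$\sup_{z\ge m}\tanh(|\delta(z)|/4)>e^{-\pi m/2}>\epsilon.$$

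Choose $z\ge m$ with $|\delta(z)|>4\epsilon$, and divide all weights in both graphs by $z^2$. Then attach a new leaf to $v$ by an edge $f$ of weight $1$.

If $p$ is the unmatched probability of $v$ before the leaf is attached, then $\beta_f=p/(1+p)$. Moreover, $d\log\beta_f/d\log p=1/(1+p)\ge1/2$. The two values of $\log\beta_f$ therefore differ by more than $2\epsilon$, and no single estimate satisfies (3) for both graphs. The graphs agree within distance $R$ of the endpoints of $f$. Once they are padded with isolated vertices to size $n$, any $t$-local algorithm that is correct on both must have $t>R$.

*Parameters.* Take

$$D=\lfloor(\Gamma-1)m^2\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac{\sqrt D}{750},\ \frac{\log_2n}4\Big\}\Big\rfloor,\qquad s=\Big\lfloor\Big(\frac{\sqrt D}{750k}\Big)^{1/2}\Big\rfloor.$$

If $\Gamma_0$ is large enough, these are positive integers with $\sqrt D\ge750s^2k$. The final graphs have weights at most $1$, weighted degrees at most $D/m^2+1\le\Gamma$, and degrees at most $9D+1=O(\Gamma\ell^2)$.

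The hypothesis on $n$ gives $D\le n^{1/3}/4$. Before padding, each graph therefore has at most

$$3D(sk+2)2^k+1\le3D^{3/2}n^{1/4}+1\le n$$

vertices. Finally, $R=sk\ge\frac12(k\sqrt D/750)^{1/2}$, where $\sqrt D=\Theta(\sqrt\Gamma\,\ell)$ and $k=\Theta(\min\{\sqrt D,\log n\})$. This is the claimed bound. ∎
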